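# The camouflaged directed polymer: hiding a Brownian walker in the noise of its images

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted directed polymer, a walker is inferred from images whose noise is independent of it. We ask what happens if walker and noise keep their distributions but may be coupled, so that the path can depend on past and future noise. We consider a Brownian walker whose signal in a pixel is $\epsilon$ times the time spent there. In two dimensions an independent walker can be tracked at every $\epsilon>0$, but coupling creates a phase transition. For $\epsilon^2<\pi$ we construct a coupling under which the images are distributed exactly as white noise plus the average signal, and the error of every estimator grows as $\sqrt t$. For large $\epsilon$, one filter has bounded time-averaged error under all couplings. In one dimension there is no transition, and the worst-case error at weak signal is of order $\epsilon^{-2}$. On a Cayley tree, coupling exactly doubles the threshold for recovering the path from the full record.

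## I. Introduction

Many problems of Bayesian inference can be recast in terms of disordered statistical mechanics [1]. A teacher generates noisy data from a hidden configuration, a student tries to reconstruct it, and the failure of reconstruction appears as a phase transition. In the planted directed polymer of Kim and Lamacraft [2], the hidden configuration is the path of a random walker. The data are images of white noise, raised by $\epsilon$ at the walker's position.

The outcome depends on the geometry. In one dimension any signal suffices, with an error of order $\epsilon^{-2}$ [2,3]. On a Cayley tree there is a threshold [2,4]. Two dimensions are marginal. McCulloch and Nahum [5] argue, by renormalisation group and simulation, that a student with the correct model then tracks the walker at every $\epsilon$, although an overconfident student can fail.

All these works take the walker and the noise to be independent. We ask whether the absence of a transition rests on that assumption. Suppose the walker is still exactly a Brownian motion and the noise is still exactly white, but the walker chooses its path with all the noise in view. Can it hide?

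In two dimensions it can. For $\epsilon^2\le\pi$ we couple a planar Brownian motion $X$ to a space-time white noise $\xi$ so that

$$
\xi(t,x)+\epsilon\,\delta(x-X_t)\ \overset{\text{law}}{=}\ \xi(t,x)+\epsilon\,\frac{e^{-|x|^2/2t}}{2\pi t}. \tag{1}
$$

The images of the walker then have exactly the statistics of the images of a diffuse cloud. For $\epsilon^2<\pi$ this defeats every student, including one who knows the coupling.

Section II defines the problem. Section III establishes the transition in two dimensions, and Sec. IV shows that there is none in one dimension. Section V treats the tree. Section VI discusses earlier work and the questions left open.

## II. Statement of the problem

Let $X$ be a standard Brownian motion in $\mathbb R^d$ started at the origin, with $d=1$ or $2$. Pixel $x\in\mathbb Z^d$ is the cube $x+[0,1)^d$, and frame $t\ge1$ is exposed during $(t-1,t]$. Let $\ell_{x,t}$ be the time that the walker spends in pixel $x$ during frame $t$. The images $\Phi$ are

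$$
\phi_{x,t}=\psi_{x,t}+\epsilon\,\ell_{x,t}, \tag{2}
$$

where the $\psi_{x,t}$ are independent $\mathcal N(0,1)$ variables. This is the model of Ref. [2] with the Kronecker delta replaced by an occupation time.

A *coupling* is any joint law of $X$ and $\psi$ with these marginals. An *estimator* $\hat x_t$ is any function of $\Phi$. It is a *filter* if it uses only frames up to $t$. Following Ref. [2], we use the path-averaged error

$$
\overline{\mathrm{RMSE}}(t)^2=\frac1t\sum_{\tau=1}^t\mathbb E|\hat x_\tau-X_\tau|^2 ,
$$

and we define the worst-case error

$$
R_d(\epsilon)=\inf_{\text{filters}}\ \sup_{\text{couplings}}\ \limsup_{t\to\infty}\overline{\mathrm{RMSE}}(t).
$$

Constants $C$ may change from line to line and do not depend on $\epsilon$.

### A. Relation to the continuum problem

A white noise is a linear family of Gaussian variables $\xi(f)\sim\mathcal N(0,\|f\|^2)$ indexed by square-integrable $f(t,x)=f_t(x)$. Call $f$ a *test function* if it is also bounded and vanishes for large $t$. For such $f$, put

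$$
\ell(f)=\int f_t(X_t)\,dt,\qquad \bar\ell(f)=\mathbb E\,\ell(f).
$$

The continuum images are $\xi+\epsilon\ell$, and Eq. (2) is their value on the indicator of one pixel in one frame. Every coupling of $X$ and $\xi$ therefore gives a coupling for Eq. (2).

### B. Results

**Theorem 1 (two dimensions).**

(a) Let $\rho=\epsilon/\sqrt\pi\le1$. There is a coupling under which the $\phi_{x,t}$ are independent $\mathcal N(\epsilon\,\mathbb E\ell_{x,t},1)$ variables and every estimator satisfies

$$
\mathbb E|\hat x_t-X_t|^2\ge2(1-\rho^2)\,t,\qquad
\mathbb P(\hat x_t\text{ and }X_t\text{ share a pixel})\le(2\pi t)^{-\frac{1-\rho}{1+\rho}}.
$$

(b) There is $\epsilon_c\in[\sqrt\pi,\infty)$ such that $R_2(\epsilon)=\infty$ for $\epsilon<\epsilon_c$ and $R_2(\epsilon)<\infty$ for $\epsilon>\epsilon_c$.

(c) If $X$ and $\psi$ are independent, then for every $\epsilon>0$ some filter has $\sup_t\overline{\mathrm{RMSE}}(t)\le Ce^{C/\epsilon^2}$.

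A student who ignores the images has mean squared error $2t$. Part (a) says that the images remove at most a fraction $\epsilon^2/\pi$ of it. Part (c) confirms, in this model, the prediction of Ref. [5] that independent noise gives no transition.

**Theorem 2 (one dimension).** For all $\epsilon>0$, $R_1(\epsilon)\le C(1+\epsilon^{-2})$. For $\epsilon\le\frac12$, $R_1(\epsilon)\ge\epsilon^{-2}/8$.

## III. 2d case

With independent noise, each scale of the motion leaks a little information, and in two dimensions these contributions accumulate without bound. Our construction uses the fact that motion on one scale disturbs mainly one band of spatial frequencies. Different scales can therefore hide in different parts of the noise. We state the two main tools for $d=1$ as well, for use in Sec. IV.

### A. The camouflage coupling

**Proposition 3.** For $d=2$, let $n=\infty$ and $\rho^2=\epsilon^2/\pi$. For $d=1$, let $n<\infty$ and $\rho^2=4\epsilon^2\sqrt{n/2\pi}$. If $\rho\le1$, one can construct a Brownian motion $X$ and two white noises $\xi^\pm$ on $(0,n)\times\mathbb R^d$ such that, for each test function $f$,

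$$
\xi^-(f)+\epsilon\,\ell(f)=\xi^+(f)+\epsilon\,\bar\ell(f)\quad\text{almost surely.} \tag{3}
$$

Moreover, if $F$ is a function of $X$ and $G$ is a function of $\xi^+$, then

$$
|\mathrm{Cov}(F,G)|\le\rho\sqrt{\mathrm{Var}F\;\mathrm{Var}G}\quad\text{for }F,G\in L^2, \tag{4}
$$

$$
\mathbb E[FG]\le\|F\|_{1+\rho}\|G\|_{1+\rho}\quad\text{for }F,G\ge0. \tag{5}
$$

*Proof.* Let $\mathcal H=L^2((0,n)\times\mathbb R^d)$ and $\mathcal K=L^2(\mathbb R;\mathbb R^d)$. We take three independent objects:

- a cylindrical Brownian motion $B_s$ on $\mathcal K$;
- a cylindrical Brownian motion $W_s$ on $\mathcal H$;
- a white noise $\zeta$ on $\mathcal H$.

The parameter $s\in[0,1]$ will measure resolution rather than time. We write $v=1-s$, and let $\mathcal F_s$ be generated by $\zeta$ and by $B,W$ up to $s$. We use standard stochastic calculus in Hilbert space [6].

*Step 1: building the walker scale by scale.* The kernel $K_v(\tau)=(2v)^{-1/2}e^{-|\tau|/2v}$ satisfies

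$$
\|K_v\|_2=1,\qquad \|K_v\|_1^2=8v,\qquad (K_v*K_v)(\tau)=\partial_v\big(ve^{-|\tau|/2v}\big).
$$

Define the continuous Gaussian field

$$
X^s_t=\sqrt t\int_0^s\!\!\int_{\mathbb R}K_{1-s'}(\ln t-\tau)\,B(ds',d\tau),\qquad X=X^1 .
$$

Each coordinate of $X$ has covariance $\sqrt{tt'}\,e^{-|\ln(t/t')|/2}=\min(t,t')$. Hence $X$ is a standard Brownian motion. For fixed $t$, the process $s\mapsto X_t^s$ is a Brownian motion with variance $st$ per coordinate.

Let $P_a$ denote convolution with the Gaussian of variance $a$ per coordinate. Then $\mathbb E[f_t(X_t)\mid\mathcal F_s]=P_{vt}f_t(X^s_t)$. We apply Itô's formula to this bounded martingale and integrate over $t$. Stochastic Fubini applies because $f$ is bounded and vanishes for large $t$. The result is

$$
\ell(f)-\bar\ell(f)=\int_0^1\langle H_sf,dB_s\rangle, \tag{6}
$$

where

$$
(H_sf)(\tau)=\int_0^n\sqrt t\,K_v(\ln t-\tau)\,\gamma_s(t)\,dt,\qquad \gamma_s(t)=\nabla P_{vt}f_t(X^s_t).
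$$

*Step 2: a bound that does not depend on the path.* In the variable $\ln t$, the function $H_sf$ is the convolution of $K_v$ with $t^{3/2}\gamma_s(t)$. Young's inequality gives

$$
\|H_sf\|^2\le8v\int_0^nt^2\,|\gamma_s(t)|^2\,dt. \tag{7}
$$

For a unit vector $e$ and any point $y$, the Cauchy–Schwarz inequality in Fourier space gives

$$
|e\cdot\nabla P_af_t(y)|^2\le\int\frac{(e\cdot\kappa)^2}{|\kappa|^2}e^{-a|\kappa|^2/2}\frac{d\kappa}{(2\pi)^d}\ \int|\kappa|^2e^{-a|\kappa|^2/2}|\hat f_t(\kappa)|^2\frac{d\kappa}{(2\pi)^d}. \tag{8}
$$

The first integral equals $1/[d(2\pi a)^{d/2}]$.

Let $\Gamma_s$ and $D$ be the operators on $\mathcal H$ that multiply $\hat f_t(\kappa)$ by

$$
\Big(\tfrac12t|\kappa|^2\,e^{-vt|\kappa|^2/2}\Big)^{1/2}\qquad\text{and}\qquad e^{-t|\kappa|^2/4}
$$

respectively. They are deterministic, and they split the noise into bands:

$$
\int_0^1\|\Gamma_sf\|^2ds+\|Df\|^2=\|f\|^2. \tag{9}
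$$

Inserting Eq. (8) with $a=vt$ into Eq. (7) yields

$$
\frac{\epsilon^2}4\|H_sf\|^2\le\frac{4\epsilon^2}{d(2\pi)^{d/2}}\sup_{t<n}(vt)^{1-d/2}\,\|\Gamma_sf\|^2\le\rho^2\|\Gamma_sf\|^2. \tag{10}
$$

For $d=2$ the supremum equals one, which is why the horizon can be infinite.

For $s<1$, the operator $\Gamma_s$ is bounded, self-adjoint and injective, so its range is dense. By Eq. (10), $H_s$ extends to $\mathcal H$, and there is a unique operator $A_s:\mathcal H\to\mathcal K$ with

$$
A_s\Gamma_s=\tfrac\epsilon2H_s,\qquad\|A_s\|\le\rho\le1 .
$$

It is predictable, being the strong limit of $\frac\epsilon2H_s(\Gamma_s+\delta)^{-1}$ as $\delta\downarrow0$.

*Step 3: the two noises.* Set

$$
dW^\pm_s=\pm A_s^*\,dB_s+(I-A_s^*A_s)^{1/2}\,dW_s .
$$

For $h\in\mathcal H$, the martingale $\langle h,W_s^\pm\rangle$ has quadratic variation $s\|h\|^2$. By Lévy's theorem, each of $W^+$ and $W^-$ is a cylindrical Brownian motion for the filtration $\mathcal F_s$. In particular, each is independent of $\zeta$. Define

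$$
\xi^\pm(f)=\int_0^1\langle\Gamma_sf,dW^\pm_s\rangle+\zeta(Df).
$$

The integrands are deterministic, so Eq. (9) shows that both $\xi^\pm$ are white noises. Their difference is

$$
\xi^+(f)-\xi^-(f)=2\int_0^1\langle A_s\Gamma_sf,dB_s\rangle=\epsilon\big(\ell(f)-\bar\ell(f)\big),
$$

by Eq. (6). This proves Eq. (3).

*Step 4: correlations.* The variable $F$ is a function of $B$, and $G$ is a function of $(W^+,\zeta)$. Martingale representation gives

$$
F=\mathbb EF+\int_0^1\langle g_s,dB_s\rangle,\qquad G=\mathbb E[G\mid\zeta]+\int_0^1\langle h_s,dW_s^+\rangle .
$$

Hence $\mathrm{Cov}(F,G)=\mathbb E\int_0^1\langle g_s,A_sh_s\rangle\,ds$. Equation (4) follows from $\|A_s\|\le\rho$ and the Itô isometry.

For Eq. (5) we use Neveu's argument [7]. By approximation, we may assume that $F$ and $G$ are bounded and bounded away from zero. Let $U_s$ and $V_s$ be the conditional expectations of $F^{1+\rho}$ and $G^{1+\rho}$ given $\mathcal F_s$. As above, we can write $dU=U\langle g,dB\rangle$ and $dV=V\langle h,dW^+\rangle$, with new integrands $g,h$.

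Put $\alpha=1/(1+\rho)$, so that $1-\alpha=\alpha\rho$. The drift of $(UV)^\alpha$ is

$$
\alpha^2(UV)^\alpha\Big[\langle g,Ah\rangle-\tfrac\rho2\big(\|g\|^2+\|h\|^2\big)\Big]\le0 .
$$

Since $U_0$ is constant, this gives $\mathbb E[FG]\le U_0^\alpha\,\mathbb EV_0^\alpha$. Jensen's inequality completes the proof. ∎

### B. Failure of inference

*Proof of Theorem 1(a).* Let the teacher use the noise $\xi^-$. By Eq. (3) the images equal $\xi^++\epsilon\bar\ell$. They therefore have the stated law, and they are functions of $\xi^+$.

Apply Eq. (4) with $F$ a coordinate of $X_t$ and $G=\mathbb E[F\mid\Phi]$. Since $\mathrm{Cov}(F,G)=\mathrm{Var}\,G$, we obtain $\mathrm{Var}\,G\le\rho^2t$. Every estimator of $F$ thus has mean squared error at least $(1-\rho^2)t$. Summing over the two coordinates gives the first bound.

The second bound is trivial for $\rho=1$, so let $\rho<1$. Let $p_x$ and $q_x$ be the probabilities that $X_t$ and $\hat x_t$ lie in pixel $x$. By Eq. (5) and Hölder's inequality, the probability that they share a pixel is at most

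$$
\sum_x(p_xq_x)^{\frac1{1+\rho}}\le\Big(\sum_xp_x^{1/\rho}\Big)^{\frac\rho{1+\rho}}\le\big(\max_xp_x\big)^{\frac{1-\rho}{1+\rho}}.
$$

Finally, $p_x\le1/(2\pi t)$. ∎

### C. A filter for all couplings

A coupled walker can seek out the most misleading noise, so a filter must tolerate bad noise along any path. We build one from local tests. Distances between cells and displacements are measured in the sup norm in Secs. III C and III D.

Fix integers $n,w\ge1$. *Block* $i\ge1$ consists of the frames $(i-1)n<t\le in$. *Cell* $z\in\mathbb Z^d$ is the cube $wz+[0,w)^d$, and $z_i$ is the cell containing $X_{(i-1)n}$. The *box* $(i,z)$ consists of the pixels of block $i$ in cells within distance 2 of $z$. Suppose we are given tests $T_{i,z}\in\{0,1\}$ computed from the images of block $i$.

**Lemma 4.** There are constants $\eta,C>0$ such that the tests determine a filter with the following property. It has $\sup_t\overline{\mathrm{RMSE}}(t)\le C(w+\sqrt n)$ under every coupling that admits random variables $N_{i,z}\in\{0,1\}$ and $b_i\in\{0,1,2,\dots\}$ satisfying:

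1. $N_{i,z}$ is a function of the noise in block $i$, and $\mathbb EN_{i,z}\le\eta$.
2. During block $i$ the walker stays within $(b_i+1)w$ of $X_{(i-1)n}$, and $\mathbb E\exp(7\sum_{i\in I}b_i)\le2^{|I|}$ for every finite interval $I$.
3. $T_{i,z}\le N_{i,z}$ whenever the walker does not enter box $(i,z)$, and $T_{i,z_i}\ge1-N_{i,z_i}-b_i$.

*Proof.* After block $j$, choose cells $y_1,\dots,y_j$, with $y_0=0$, to maximise

$$
\sum_{i=1}^j\big[T_{i,y_i}-(|y_i-y_{i-1}|-4)_+\big].
$$

Let $\hat z_j=y_j$. The filter outputs $w\hat z_j$ throughout block $j+1$, and $0$ in block 1. It suffices to show that

$$
\sum_{j\le M}\mathbb E|\hat z_j-z_j|^2\le CM\quad\text{for all }M, \tag{11}
$$

because the Brownian motion over two blocks adds only $Cn$ to the mean squared error.

*Comparison with the true path.* Put $b_0=0$ and $z_0=0$. Let $j-r$ be the last block $i\le j$ in which the walker enters box $(i,y_i)$, with $r=j$ if there is none. Write

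$$
S_r=b_{j-r}+\dots+b_j,\qquad L=\sum_{i>j-r}(|y_i-y_{i-1}|-4)_+ .
$$

Condition 2 gives $|z_{i+1}-z_i|\le b_i+1$ and $|y_{j-r}-z_{j-r}|\le b_{j-r}+3$. Replacing $y_i$ by $z_i$ for all $i>j-r$ therefore incurs penalties of at most $2S_r$. By maximality,

$$
\sum_{i>j-r}T_{i,y_i}-L\ \ge\ \sum_{i>j-r}T_{i,z_i}-2S_r .
$$

This gives $L\le r+2S_r$. Using the triangle inequality and condition 3, we obtain

$$
|\hat z_j-z_j|\le3+6r+4S_r,\qquad\sum_{i>j-r}(N_{i,y_i}+N_{i,z_i})\ge r-3S_r. \tag{12}
$$

Let $E_r(j,z)$ be the event that some sequence of cells in blocks $j-r+1,\dots,j$ has total step length at most $6r$, ends within $10r$ of $z$, and has at least $r/4$ boxes with $N=1$. There are at most $C^r$ such sequences, and the noise in different blocks is independent. Hence $\mathbb P(E_r(j,z))\le(2C\eta^{1/4})^r\le e^{-r}$ for small $\eta$.

If $r\ge1$ and $S_r\le r/6$, Eq. (12) shows that either $(y_i)$ or $(z_i)$ is such a sequence, so $E_r(j,z_j)$ occurs. In all cases, then,

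$$
|\hat z_j-z_j|^2\le C\Big[1+\sum_{r=0}^jS_r^2\,\mathbf 1\{S_r>r/6\}+\sum_{r=1}^jr^2\,\mathbf 1\{E_r(j,z_j)\}\Big]. \tag{13}
$$

The first sum has bounded expectation by condition 2, since $S^2\mathbf 1\{S>r/6\}\le e^{7S-r}$.

*Counting bad stretches.* In the last sum, $z_j$ may depend on the noise. Let $J_r$ be the number of $j\le M$ for which $E_r(j,z_j)$ occurs. Let $\Omega=\{\sum_{i\le M}b_i\le M\}$, so that $\mathbb P(\Omega^c)\le(2e^{-7})^M$. On $\Omega$, the sequence $z_1,\dots,z_M$ has total step length at most $2M$.

If $J_r>r(u-1)$, we can select $u$ of these indices at mutual distances at least $r$. On $\Omega$, there are at most

$$
\binom Mu\Big[2^u\binom{2M+u}u\Big]^d\le(CM/u)^{(d+1)u}
$$

possibilities for the selected indices and their cells. For each fixed possibility the $u$ events are independent. Therefore

$$
\mathbb P\big(\Omega,\ J_r>r(u-1)\big)\le(a/u)^{(d+1)u},\qquad a=CMe^{-r/(d+1)}.
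$$

For every $a>0$ we have $\sum_{u\ge1}\min\{1,(a/u)^{(d+1)u}\}\le4a$. It follows that $\mathbb E[J_r\mathbf 1_\Omega]\le CMre^{-r/(d+1)}$, and so

$$
\mathbb E\sum_{r\le M}r^2J_r\le CM+M^4(2e^{-7})^M\le CM .
$$

Together with Eq. (13), this proves Eq. (11). ∎

The simplest test adds up the pixels of a box:

$$
T_{i,z}=\mathbf 1\Big\{\sum_{\text{box}}\phi>\frac{\epsilon n}2\Big\},\qquad N_{i,z}=\mathbf 1\Big\{\Big|\sum_{\text{box}}\psi\Big|\ge\frac{\epsilon n}2\Big\}.
$$

Take $w=\lceil C_0\sqrt n\rceil$. Let $b_i$ be the integer part of the maximal displacement in block $i$ divided by $w$. The $b_i$ are independent, and condition 2 holds when $C_0$ is a large constant.

If $b_i=0$, the walker deposits its whole signal $\epsilon n$ in box $(i,z_i)$, so condition 3 holds. By Chebyshev's inequality,

$$
\mathbb EN_{i,z}\le\frac{4(5w)^d}{\epsilon^2n}\le C\,\epsilon^{-2}n^{d/2-1}. \tag{14}
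$$

None of these estimates depends on the coupling.

*Proof of Theorem 1(b).* Part (a) gives $R_2(\epsilon)=\infty$ for $\epsilon<\sqrt\pi$. Equation (14) with $n=1$ gives $R_2(\epsilon)<\infty$ for large $\epsilon$.

It remains to show that $R_2$ is nonincreasing. Given images $\phi'$ of strength $\epsilon'>\epsilon$, put $a=\epsilon/\epsilon'$ and form $a\phi'+\sqrt{1-a^2}\,\tilde\psi$, with $\tilde\psi$ fresh noise. These are images of strength $\epsilon$ for another coupling, so any filter for strength $\epsilon$ can be applied to them. Averaging its output over $\tilde\psi$ does not increase the mean squared error. ∎

### D. Independent noise

*Proof of Theorem 1(c).* We use chain statistics of the kind employed in Refs. [8–10]. For a large integer $m$, put

$$
q=\lceil\ln m\rceil,\qquad\Lambda=\sum_{u=1}^m\frac1u,\qquad w=n=qm^5 .
$$

Divide each block into $m^4$ segments of $qm$ frames. For a pixel $x_0$ and a segment starting at time $t_0$, define

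$$
Q(x_0,t_0)=\sum_{(x_1,t_1),\dots,(x_q,t_q)}\ \prod_{a=1}^qh(x_a-x_{a-1},t_a-t_{a-1})\,\phi_{x_a,t_a},
$$

where $h(y,u)=u^{-1}\mathbf 1\{1\le u\le m,\ |y|\le2\sqrt u\}$.

We say that $Q$ *fires* if $|Q|\ge\theta:=\frac14(\epsilon\Lambda/4)^q$. Let $T_{i,z}=1$ if some $Q(x_0,t_0)$ of block $i$ fires with $x_0$ in a cell within distance 1 of $z$. Since $2q\sqrt m\le w$, this test uses only box $(i,z)$. Let $N_{i,z}$ be the same test applied to $\psi$.

*False alarms.* On pure noise, $\mathbb EQ^2=(\sum h^2)^q\le(25\Lambda)^q$. For large $m$, each test involves at most $m^{15}$ statistics. If $\epsilon^2\ln m\ge400e^{16}$, Chebyshev's inequality gives

$$
\mathbb EN_{i,z}\le16\,m^{15}\big(400/\epsilon^2\Lambda\big)^q\le16/m .
$$

*Detection.* Condition on the past at time $t_0$, and let $x_0$ be the pixel containing $X_{t_0}$. By independence, $\mu=\mathbb E[Q\mid X]$ is obtained from $Q$ by replacing $\phi$ with $\epsilon\ell$. Since $\sum_x\ell_{x,t}=1$, we have $0\le\mu\le(\epsilon\Lambda)^q$.

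Regard $\ell_{x_a,t_a}$ as the probability that the walker is in pixel $x_a$ at a uniformly chosen instant of frame $t_a$. Successive instants are at most $2u_a$ apart, where $u_a=t_a-t_{a-1}$. The increments between them are independent, and each has size at most $\sqrt{u_a}$ with probability at least $1/4$. Such an increment changes the pixel index by at most $2\sqrt{u_a}$. Hence $\mathbb E\mu\ge(\epsilon\Lambda/4)^q$, and the upper bound on $\mu$ then gives $\mathbb P(\mu\ge2\theta)\ge\frac12\,4^{-q}$.

Given $X$, the statistic $Q$ is a Gaussian polynomial of degree $q$. It therefore satisfies the hypercontractive bound $\mathbb EQ^4\le9^q(\mathbb EQ^2)^2$ [11]. The Paley–Zygmund inequality gives $\mathbb P(|Q|\ge\mu/2\mid X)\ge\frac9{16}9^{-q}$. Altogether, $Q$ fires with conditional probability at least $\frac14\,36^{-q}\ge m^{-3.6}/144$.

The conditional probability that this fails in all $m^4$ segments of a block is at most $\exp(-m^{0.4}/144)$. Add the indicator of that failure to the displacement variable $b_i$ of Sec. III C. For large $m$, the conditional expectation of $e^{7b_i}$ given the earlier blocks is at most 2. Also, $b_i=0$ implies $T_{i,z_i}=1$. Lemma 4 therefore applies with $m\le Ce^{C/\epsilon^2}$. ∎

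### E. Limits of exact camouflage

The constant $\pi$ in Eq. (1) cannot be improved by more than a factor of eight.

**Proposition 5.** In two dimensions, no coupling satisfies Eq. (3) if $\epsilon^2>8\pi$.

*Proof.* Equation (3) and the Cauchy–Schwarz inequality imply

$$
\ln\mathbb E\,e^{\epsilon(\ell(f)-\bar\ell(f))}\le2\|f\|^2 .
$$

Take $f_t(x)=\frac\epsilon{8\pi}e^{-|x|^2/2}\,\mathbf 1\{t\le n\}$. Then $2\|f\|^2=\epsilon^2n/32\pi$ and $\bar\ell(f)=O(\ln n)$.

Now give the walker the drift $-X/2$. Up to time $n$, the new law has relative entropy at most $n/4$, and under it $\epsilon\ell(f)$ has mean at least $\epsilon^2n/16\pi$. The Gibbs variational principle yields

$$
\frac{\epsilon^2n}{16\pi}-\frac n4-O(\ln n)\le\frac{\epsilon^2n}{32\pi}.
$$

Letting $n\to\infty$ gives $\epsilon^2\le8\pi$. ∎

## IV. 1d case

In one dimension the bound (10) deteriorates at large scales, while the box test improves. The two meet at times of order $\epsilon^{-4}$.

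*Proof of Theorem 2.* By Eq. (14), Lemma 4 applies with $n=\lceil C\epsilon^{-4}\rceil$. This gives the upper bound.

For the lower bound, let $n=\lfloor\epsilon^{-4}/16\rfloor\ge1$. Proposition 3 then applies with $\rho^2<1/2$. Use independent copies of that coupling on successive blocks of length $n$, translating each copy in space to start at the walker's current position. The resulting path is Brownian. The noise is white, because each block of it is white given the earlier blocks.

Condition on the earlier blocks. At time $t$ into a block, a filter is then a function of that block's $\xi^+$. As in Sec. III B, its mean squared error is at least $(1-\rho^2)t\ge t/2$. The average over a block is at least $(n+1)/4\ge\epsilon^{-4}/64$. ∎

Thus the absence of a transition and the exponent 2, both proposed in Ref. [2] for independent noise, hold for the worst coupling.

## V. Tree case

We now take the tree model of Ref. [2], with branching number $k\ge2$ and infinite depth. Each edge carries $\phi=\psi+\epsilon\mathbf 1_{r^*}$, where $r^*$ is a uniformly distributed ray and $\psi$ is white noise. With independent noise the threshold is $\beta_c=\sqrt{2\ln k}$ [2]. We write $\Psi(r_{1:t})$ and $\Phi(r_{1:t})$ for the sums of $\psi$ and $\phi$ along a path.

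**Theorem 6.** If $\epsilon>2\beta_c$, a single function of the full record equals $r^*$ almost surely under every coupling. If $0<\epsilon<2\beta_c$, there is a coupling under which

$$
\sup_{\hat r}\ \mathbb P(\hat r_{1:t}=r^*_{1:t})\to0\qquad\text{as }t\to\infty,
$$

where the supremum is over all estimators based on the full record. In particular, the fractional overlap of every estimator tends to zero.

*Proof.* A union bound and the Borel–Cantelli lemma give $\limsup_t\max_r|\Psi(r_{1:t})|/t\le\beta_c$ almost surely. If $\epsilon>2\beta_c$, then $r^*$ is the only ray with $\liminf_t\Phi(r_{1:t})/t>\beta_c$.

Now suppose that $\beta=\epsilon/2<\beta_c$. We use the following facts about white noise $\psi$ at such $\beta$ [12]. The martingale

$$
Z_t(\psi)=k^{-t}\sum_{r_{1:t}}e^{\beta\Psi(r_{1:t})-\beta^2t/2}
$$

converges almost surely and in $L^1$ to a limit $Z(\psi)>0$. Its normalised weights converge to a probability measure on rays that has no atoms.

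Under an auxiliary law $\mathbb Q$, let $r^*$ be uniform and let $\omega$ be an independent white noise. Put

$$
\psi=\omega-\beta\mathbf 1_{r^*},\qquad\phi=\omega+\beta\mathbf 1_{r^*}.
$$

Then $\psi$ has density $Z(-\psi)$ with respect to white noise. Hence $d\mathbb P=d\mathbb Q/Z(-\psi)$ defines a probability law under which $\psi$ is white. This law is invariant under the automorphisms of the rooted tree, so $r^*$ remains uniform. It is therefore a coupling, and $\phi=\psi+\epsilon\mathbf 1_{r^*}$.

Under $\mathbb Q$, the images have density $Z(\phi)$, and the posterior of $r^*$ is the atomless measure above, computed from $\phi$. Thus $\sup_{\hat r}\mathbb Q(\hat r_{1:t}=r^*_{1:t})\to0$. Since $\mathbb P\ll\mathbb Q$, the same holds under $\mathbb P$. ∎

This argument splits the signal into two halves, each too weak to track. It could not prove Theorem 1(a), because in two dimensions an independent signal of any strength can be tracked.

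## VI. Conclusion

We have determined the effect of removing independence from the planted directed polymer in three geometries.

1. For a planar Brownian walker, it creates a transition where there was none. At weak signal the camouflage is exact.
2. On the line, it creates no transition, and the error remains of order $\epsilon^{-2}$.
3. On the tree, it doubles the threshold for recovery from the full record.

Detection of a path chosen independently of the noise was studied by Arias-Castro, Candès, Helgason and Zeitouni [13], by Berger and Peres [14], and by Chatterjee and Zeitouni [10]. The method behind Theorem 1(c) comes from Ref. [10] and from the work of Lacoin [8] and Berger and Lacoin [9] on the two-dimensional polymer. The two-dimensional failure phase of Ref. [5] is caused by a student's wrong model. Ours persists for a student who knows the teacher's joint law.

The idea that a sender who knows the noise can leave the output distribution unchanged occurs in covert communication [15] and in the Gaussian fixed point walk of Liu, Sah and Sawhney [16]. Step 3 of Proposition 3, which writes a martingale in terms of two Gaussians, is a device going back to Maurey. See Ref. [17], and Ref. [18] for recent work on sums of Gaussian vectors. What is new here is its use for a Brownian path, through the pathwise bound (10), which holds on all scales at once in two dimensions. The result is reminiscent of the coupling of the Gaussian free field with its level line [19].

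Three questions remain open. We have not determined $\epsilon_c$ or the behaviour near it. Our coupling uses future noise, and we do not know whether a walker that sees only the past can hide. Finally, Theorem 1 does not cover a lattice walker with a Kronecker delta signal. Exact camouflage is impossible in that model. There $e^{2\pi i\phi_{x,t}/\epsilon}=e^{2\pi i\psi_{x,t}/\epsilon}$, so $\phi_{x,t}$ cannot have the law $\mathcal N(\epsilon p,1)$ for $0<p<1$. Whether an approximate camouflage still produces a transition would be interesting to settle.
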